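# Centroid tracking with turn-limited constant-speed UAVs: a $1/\sqrt3$ acceleration limit, sharp for large teams and slow targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how hard a target may maneuver if the centroid of a team of planar, constant-speed, turn-limited aircraft must converge to it while every aircraft stays at a bounded distance. Let $\bar a$ be the mean of the aircraft's maximal lateral accelerations. We first prove that no team can track all targets under an acceleration bound greater than $\bar a/\sqrt3$, even if it knows the trajectory in advance. The constant is best possible. For $n$ aircraft with speeds and turning limits in fixed compact positive ranges, and targets of speed at most $W$, we construct a causal controller that tolerates acceleration $\bar a/\sqrt3-O(W+n^{-1/2})$. From every initial state it removes the centroid error in finite time and keeps the spacing bounded. For identical aircraft, the gap to $\bar a/\sqrt3$ has exact order $1/n$ in the slow-target limit, and we determine the large-team limit within a factor of four at every target speed below the airspeed. Five identical aircraft are necessary and sufficient for causal tracking of all targets under some positive speed and acceleration bounds. The controllers use all-to-all information and the target's current acceleration.

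## I. Introduction

### A. Background and motivation

A fixed-wing unmanned aerial vehicle (UAV) at cruise speed cannot hover over a slower target. A team of such aircraft can nevertheless hold its centroid on the target, because the mean of its velocities can be much shorter than any one of them. The team must also stay together, and both tasks draw on the same steering inputs.

These inputs are limited by the admissible bank angle. A basic question in planning a tracking mission is therefore which target maneuvers a given team can follow. One also wants to know how much is gained by adding aircraft, and how much is lost by keeping them together.

### B. Related papers

Oscillator models for steering unit-speed vehicles were developed by Paley, Leonard and Sepulchre [4, 5], and circular motion with non-identical speeds was treated in [6]. Klein and Morgansen [2] proposed matching the centroid velocity to a reference and adding a spacing input. Communication limits and steering dynamics were examined in [7].

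The closest work is that of Sun, Garcia de Marina, Anderson and Yu [1], who extended this design to non-identical speeds and flew it with three aircraft. They show that a spacing input leaves the centroid undisturbed if it lies in the kernel of the map from turning rates to centroid acceleration. Referring to [3], they record the explicit design of such an input with acceptable spacing as open, even for identical speeds. Their own spacing law generally leaves this kernel, and their analysis places no limit on turning rates.

For a single pursuer, Cockayne [8] characterized capture by comparing speeds and lateral accelerations. Recent work on turn-limited vehicles treats finite-time capture [9] and simultaneous arrival [10]. These tasks require coincidence at one instant. We are not aware of an earlier sharp acceleration limit for sustained centroid tracking.

Several of our tools are borrowed. The impossibility proof uses a storage function in the sense of Willems [11]. Möbius-transformed phases come from oscillator theory [12, 13]. The spacing design uses the rounding argument of Beck–Fiala and Bárány–Grinberg [14, 15], with a quadratic estimate in the manner of Blackwell [16].

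### C. Contributions and paper organization

Let aircraft $k$ have speed $v_k$ and turning limit $\Omega_k$, and put
$$\bar a=\frac1n\sum_{k=1}^n v_k\Omega_k .$$
Our main result is that $\bar a/\sqrt3$ bounds the target acceleration that any team can tolerate (Theorem 1), and that large teams with parameters in fixed ranges approach this bound for slow targets (Theorem 4). In that regime the controller supplies a spacing input of the kind sought in [1, 3], with asymptotically optimal use of the turning limits.

For identical aircraft we prove three further results.

- In the slow-target limit, the gap to $v\Omega/\sqrt3$ has exact order $1/n$ (Theorems 2 and 4).
- For any target speed bound $W<v$, the large-team limit is within a factor of four of $\Omega\min\{v/\sqrt3,\sqrt{v^2-W^2}\}$. The factor tends to one as $W\to0$ and as $W\to v$ (Theorem 5).
- Causal tracking under some positive speed and acceleration bounds is possible exactly when $n\ge5$ (Theorem 6). Three aircraft fail even with non-identical speeds.

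Section II formulates the problem, and Section III proves the necessary conditions. Sections IV and V construct the controller. Section VI treats small teams, and Section VII concludes.

## II. Background, preliminaries and problem description

### A. Notations

The plane is $\mathbb C$, with $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. Statements about derivatives hold almost everywhere. We write $[f]_J$ for the increment of $f$ over an interval $J$. For $j=0,1,2$, let
$$\omega_j=e^{2\pi ij/3},\qquad c_j(\theta)=\langle ie^{i\theta},\omega_j\rangle=\sin(2\pi j/3-\theta).$$

**Lemma 1.** *Write $\theta=\ell\pi/3+x$ with $\ell\in\mathbb Z$ and $|x|\le\pi/6$. The median of the $c_j(\theta)$ is $-(-1)^\ell\sin x$, and their maximum exceeds their minimum by $\sqrt3\cos x$.*

*Proof.* For $\ell=0$ we have $c_2\le-\frac12\le c_0\le\frac12\le c_1$ and $c_1-c_2=\sqrt3\cos x$. The other cases follow from $c_j(\theta+\pi/3)=-c_{j+1}(\theta)$. ∎

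### B. Vehicle and target models

The aircraft obey
$$\dot r_k=v_ke^{i\theta_k},\qquad \dot\theta_k=u_k,\qquad |u_k|\le\Omega_k, \tag{1}$$
with constants $v_k,\Omega_k\in(0,\infty)$ and measurable inputs. Their centroid is $\hat r=\frac1n\sum_k r_k$. They are *identical* if $v_k=v$ and $\Omega_k=\Omega$ for all $k$. As in [1], separation is left to altitude assignment.

The class $\mathcal T(W,a)$ consists of all targets $r_T:[0,\infty)\to\mathbb C$ whose velocity $w=\dot r_T$ is Lipschitz and satisfies $|w|\le W$ and $|\dot w|\le a$.

### C. Problem formulation

The two objectives are
$$\text{(O1)}\quad \hat r(t)-r_T(t)\to0,\qquad\qquad \text{(O2)}\quad \sup_{t,k}|r_k(t)-r_T(t)|<\infty .$$
A controller assigns admissible inputs to each initial state and target. It is *causal* if targets that agree on $[0,t]$ produce the same aircraft motion on $[0,t]$. Like the feedforward term of [1], it may use the current target acceleration.

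A team *tracks* $\mathcal T(W,a)$ if one causal controller achieves (O1) and (O2) for all initial states and all targets in the class. Define
$$a^*(W)=\sup\{a:\text{the team tracks }\mathcal T(W,a)\},$$
with $\sup\emptyset=0$. This function is nonincreasing in $W$.

Our controllers achieve more. A team tracks a class *exactly* if, for some causal controller and some radius, every run satisfies $\hat r=r_T$ after a finite time, with all aircraft within that radius of the target. The radius is independent of the initial state and the target.

## III. Conditions on the target acceleration for feasible tracking

### A. A limit for every team

The *triangular target* of period $h$ has $\dot w=a\omega_j$ during the $j$-th third of each period. Its velocity traces an equilateral triangle, which we center at the origin. Then $r_T$ is periodic and $|w|\le ah$.

In the notation of Lemma 1, let $\Delta=2-\sqrt3$ and define
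$$\psi(\theta)=\begin{cases}\Delta-(1-\cos x),&\ell\text{ even},\\ 1-\cos x,&\ell\text{ odd},\end{cases}\qquad d(\theta)=\frac{1-\cos x}{\sqrt3}.$$
The function $\psi$ is periodic and $C^1$, and $\psi'$ is the median of the $c_j$. Thus $\psi'$ is 1-Lipschitz and $|\psi'|\le\frac12$. Moreover,
$$\frac13\sum_{j}|c_j-\psi'|=\frac1{\sqrt3}-d,\qquad d=\frac{\operatorname{dist}(\psi,\Delta\mathbb Z)}{\sqrt3}. \tag{2}$$

**Lemma 2.** *Suppose (O1) holds for a triangular target. Then, as the period interval $J$ tends to infinity,*
$$ah+o(1)\le\frac1n\sum_kv_k\Big([\psi(\theta_k)]_J+\Omega_k\int_J\Big(\frac1{\sqrt3}-d(\theta_k)\Big)dt+2\Omega_k^2h^2\Big). \tag{3}$$

*Proof.* The tracking error has a Lipschitz derivative, so Barbalat's lemma gives $\dot{\hat r}-w\to0$. Let $j(t)$ be the index of the current third. Then
$$ah+o(1)=\int_J\langle\ddot{\hat r},\omega_{j(t)}\rangle dt=\frac1n\sum_kv_k\int_Jc_{j(t)}(\theta_k)\dot\theta_k\,dt .$$
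The functions $f_j=|c_j-\psi'|$ are 2-Lipschitz. Hence, for every $s\in J$,
$$\int_Jc_{j(t)}(\theta_k)\dot\theta_k\,dt-[\psi(\theta_k)]_J\le\Omega_k\int_Jf_{j(t)}(\theta_k(t))\,dt\le\frac{\Omega_kh}3\sum_jf_j(\theta_k(s))+2\Omega_k^2h^2 .$$
Apply (2) and average over $s\in J$. ∎

**Theorem 1.** *For every team, every $W>0$ and every $a>\bar a/\sqrt3$, there is a periodic target in $\mathcal T(W,a)$ for which (O1) fails under all initial states and all admissible inputs, causal or not. In particular,*
$$a^*(W)\le\bar a/\sqrt3 .$$

*Proof.* Suppose (O1) holds for the triangular target of period $h\le W/a$. Average (3) over many consecutive periods. The increments of the bounded function $\psi$ telescope, and $d\ge0$. Therefore
$$a\le\frac{\bar a}{\sqrt3}+\frac{2h}n\sum_kv_k\Omega_k^2 .$$
This is false for small $h$. ∎

### B. Further conditions imposed by bounded spacing

Near the limit, the triangular target traps each heading close to a multiple of $\pi/3$. This lowers the limit for a team that must stay together.

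**Theorem 2.** *For $n$ identical aircraft and every $W>0$,*
$$a^*(W)\le v\Omega\Big(\frac1{\sqrt3}-\frac1{250\,n}\Big).$$

*Proof.* Scale so that $v=\Omega=1$. Let $s=0.004$ and $a>1/\sqrt3-s/n$. Choose $h$ with
$$a-2h>1/\sqrt3-s/n,\qquad nh\le0.001,\qquad ah\le W.$$
Suppose (O1) holds for the triangular target. Put $\Psi=\sum_k\psi(\theta_k)$ and $D=\sum_kd(\theta_k)$. After discarding finitely many periods, (2) and (3) give
$$[\Psi]_J\ge\int_J(D-s)\,dt,\qquad D\ge\operatorname{dist}(\Psi,\Delta\mathbb Z)/\sqrt3 . \tag{4}$$

Let $\Psi_l=\Psi(lh)$. Within one period, $\Psi$ changes by at most $nh/2\le0.0005$. If $\operatorname{dist}(\Psi_l,\Delta\mathbb Z)\ge0.008$, then $D>0.0043$ throughout the next period, so
$$\Psi_{l+1}\ge\Psi_l+0.0003\,h. \tag{5}$$
Let $q$ be the largest integer such that $\Psi_l>q\Delta-0.008$ for some remaining $l$. From that index on, (5) and the bound on the step size give $\Psi_l\ge q\Delta-0.0085$. Also $\Psi_l<q\Delta+0.008$, since otherwise (5) would carry the sequence above $(q+1)\Delta-0.008$. The sequence thus eventually stays in an interval of length less than $0.017$.

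Suppose some heading belongs to $\pi/6+(\pi/3)\mathbb Z$ at a sufficiently late time $t$. Its rate is at most one, so
$$\int_{t-\pi/6}^{t+\pi/6}D\ge\frac2{\sqrt3}\int_0^{\pi/6}(1-\cos x)\,dx>0.027 .$$
Cover this interval by whole periods of total length less than $1.1$. By (4), $\Psi$ rises by more than $0.022$ over them, a contradiction.

Every heading therefore remains eventually in one arc of length $\pi/3$. Every aircraft escapes to infinity while the target stays bounded, so (O2) fails. ∎

**Proposition 1.** *If $0<W\le\min_kv_k$, then $a^*(W)\le\frac1n\sum_k\Omega_k\sqrt{v_k^2-W^2}$.*

*Proof.* Suppose the team tracks $\mathcal T(W,a)$ with $a>0$. Let $w$ be a real triangular wave of slopes $\pm a$ between $W-2\epsilon$ and $W$. Since $\dot{\hat r}-w\to0$, the lower time average of $|\operatorname{Re}\ddot{\hat r}|$ is at least $a$. On the other hand,
$$|\operatorname{Re}\ddot{\hat r}|\le\frac1n\sum_k v_k\Omega_k|\sin\theta_k|.$$
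By (O2), the time average of $v_k\cos\theta_k$ is $W-\epsilon$. Jensen's inequality bounds the upper time average of $v_k|\sin\theta_k|$ by $\sqrt{v_k^2-(W-\epsilon)^2}$. Let $\epsilon\to0$. ∎

### C. Discussion

Theorem 1 cannot be read off from the accelerations available at one instant. The largest centroid acceleration along a unit vector $y$ is $\frac1n\sum_kv_k\Omega_k|\langle ie^{i\theta_k},y\rangle|$. For many identical aircraft with evenly spread headings, this approaches $2\bar a/\pi\approx0.637\,\bar a$ in every direction. No more than $\bar a/\sqrt3\approx0.577\,\bar a$ can be sustained against all targets.

Approaching the limit also requires nonlinear feedforward. Suppose that, at a given state, inputs $u_k=\langle\ell_k,\dot w\rangle+b_k$ are admissible and reproduce every $|\dot w|\le a$. Then $a|\ell_k|\le\Omega_k$. Taking the trace of the identity map $\dot w\mapsto\ddot{\hat r}$ gives
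$$2=\frac1n\sum_kv_k\langle\ell_k,ie^{i\theta_k}\rangle\le\frac{\bar a}{a}.$$
Such laws, including the least-norm feedforward suggested in [1], cannot exceed $\bar a/2$.

## IV. Controller design phase I: Heading templates

### A. Templates

We first generate headings whose mean unit vector nearly equals the target velocity. Aircraft will be assigned to them in Section V. Units are chosen so that the mean airspeed and the available turning rate are one.

Let $m\ge2$, $g>0$, $\delta\ge0$ and $0<\eta\le1$. An *$(m,g,\delta,\eta)$-template* for $\mathcal T(W,a)$ is a causal rule producing Lipschitz angles $\Theta_1,\dots,\Theta_m$ with the following properties.

- **(T1)** $|\dot\Theta_j|\le1-\eta$.
- **(T2)** The residual $\epsilon_0=w-\frac1m\sum_je^{i\Theta_j}$ satisfies $|\epsilon_0|,|\dot\epsilon_0|\le\delta$.
- **(T3)** $\frac1m\sum_j\langle ie^{i\Theta_j},y\rangle^2\ge g|y|^2$ for all $y\in\mathbb C$.

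### B. A template for slow targets

The median that produced the obstruction also gives the steering law. Let $\nu_j=ie^{i\phi}\omega_j$ for $j=0,1,2$, and set
$$\dot\phi=\operatorname*{median}_j\,\langle\dot w,\nu_j\rangle,\quad\phi(0)=0,\qquad \Theta_j=\phi+\frac{2\pi j}3+2\langle w,\nu_j\rangle . \tag{6}$$
The differential equation is Lipschitz in $\phi$ and bounded measurable in $t$, so it has a unique causal solution.

**Lemma 3.** *If $W\le1/8$ and $\eta=1-(\sqrt3+W)a>0$, then (6) is a $(3,\frac14,5W,\eta)$-template.*

*Proof.* The numbers $b_j=\langle\dot w,\nu_j\rangle$ sum to zero, so $\dot\phi=-\max b-\min b$. By Lemma 1,
$$|\dot\phi+2b_j|\le\max b-\min b\le\sqrt3\,a,\qquad|\dot\phi|\le a/2 .$$
Since $\dot\Theta_j=\dot\phi+2b_j+2\langle w,i\nu_j\rangle\dot\phi$, (T1) follows.

Put $x_j=2\langle w,\nu_j\rangle$. The identities $\sum_j\nu_j=0$ and $\frac13\sum_jx_j\nu_j=w$ give
$$\epsilon_0=\frac13\sum_ji\nu_j\,(e^{ix_j}-1-ix_j).$$
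Here $|x_j|\le2W$ and $|\dot x_j|\le(2+W)a$. Hence $|\epsilon_0|\le2W^2$ and $|\dot\epsilon_0|\le aW(4+3W)$, proving (T2).

Finally, $\frac13\sum_j\langle\nu_j,y\rangle^2=\frac12|y|^2$. Shifting the angles by $x_j$ lowers this by at most $2W|y|^2$, which gives (T3). ∎

### C. A template for every target speed below the airspeed

**Lemma 4.** *Let $0<W<1$ and $c>1$, and put*
$$U=\sqrt{1-W^2},\qquad\Lambda=\frac1W\operatorname{arsinh}\frac{cW}U,\qquad H=2\Lambda+\frac c{U\sqrt{c^2-1}} .$$
*If $aH<1$, there is $g>0$ such that, for every $\delta>0$, an $(m,g,\delta,1-aH)$-template exists for some $m$.*

*Proof.* Define
$$b=\tanh(\Lambda|w|)\frac w{|w|},\qquad\cos\alpha=|w|\coth(\Lambda|w|),\qquad 0<\alpha<\pi/2.$$
Both expressions extend smoothly to $w=0$. The derivative of $x\coth x$ lies in $[0,1]$ for $x\ge0$, and
$$1-W^2\coth^2(\Lambda W)=U^2(1-c^{-2})>0.$$
Thus $\alpha$ is well defined, $w=b\cos\alpha$, and $|\dot\alpha|\le ac/(U\sqrt{c^2-1})$.

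For $j=1,\dots,N$, set
$$z_j=\frac{\zeta_j+b}{1+\bar b\zeta_j},\qquad\zeta_j=e^{i(\sigma+2\pi j/N)},\qquad\dot\sigma=\frac{2\operatorname{Im}(\bar b\dot b)}{1+|b|^2},\quad\sigma(0)=0 .$$
Then $|z_j|=1$. The template consists of the $m=2N$ angles $\arg z_j\pm\alpha$.

Differentiating $\arg\zeta_j=2\arg(z_j-b)-\arg z_j$ gives
$$(1-|b|^2)\frac d{dt}\arg z_j=|z_j-b|^2\dot\sigma+2\operatorname{Im}\big(\dot b(\bar z_j-\bar b)\big)=2\operatorname{Im}\big((\dot b-ib\dot\sigma)\bar z_j\big).$$
Writing $w=se^{i\varphi}$ and using $|b|\le\Lambda s$, we find
$$\frac{|\dot b-ib\dot\sigma|}{1-|b|^2}=\Big|\Lambda\dot s+\frac{i|b|\dot\varphi}{1+|b|^2}\Big|\le\Lambda a .$$
The bound also holds at $w=0$, where $\dot b=\Lambda\dot w$. Every template angle therefore has rate at most $aH$, proving (T1).

The averages of $z_j$ and $z_j^2$ are Riemann sums over the unit circle of functions holomorphic on the closed disc. As $N\to\infty$, they converge to $b$ and $b^2$. The convergence is uniform for $|b|\le\tanh(\Lambda W)$, together with first derivatives in $(b,\sigma)$. Since $\dot b,\dot\sigma,\dot\alpha$ are bounded, (T2) holds for large $N$.

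The left side of (T3) is at least $\frac12\big(1-|\frac1m\sum_je^{2i\Theta_j}|\big)|y|^2$, and $\frac1m\sum_je^{2i\Theta_j}\to b^2\cos2\alpha$. So $g=\frac14(1-\tanh^2(\Lambda W))$ works for all large $N$. ∎

## V. Controller design phase II: Exact tracking and spacing control

Aircraft following template headings drift away, and the target influences the direction of their drift. We assign the headings so that their combined effect on the spread is small for every target motion. Recalling a few distant aircraft then outweighs that effect.

### A. Exact correction and balanced assignment

**Lemma 5.** *Let the mean speed be one. Let $\vartheta_k$ be Lipschitz with $|\dot\vartheta_k|\le1$, and put $\nu_k=ie^{i\vartheta_k}$. Suppose that the symmetric map $Gy=\frac1n\sum_kv_k\langle y,\nu_k\rangle\nu_k$ always satisfies $G\ge\gamma I$, where $\gamma>0$. Let $\rho$ be Lipschitz with $|\rho|,|\dot\rho|\le\beta\le\gamma^2/4$. At each time there is a unique $\lambda\in\mathbb C$ with $|\lambda|\le2\beta/\gamma$ such that*
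$$\theta_k=\vartheta_k+\langle\lambda,\nu_k\rangle\quad\text{satisfies}\quad\frac1n\sum_kv_k(e^{i\theta_k}-e^{i\vartheta_k})=\rho . \tag{7}$$
*The $\theta_k$ are Lipschitz, and $|\dot\theta_k-\dot\vartheta_k|\le C(\gamma)\beta$.*

*Proof.* Call the left side of the second equation $F(\lambda,t)$. Direct differentiation gives
$$F(0,t)=0,\qquad\|\partial_\lambda F-G\|\le|\lambda|,\qquad|\partial_tF|\le2|\lambda| .$$
On the stated disc, $\lambda\mapsto\lambda-G^{-1}(F-\rho)$ is $\frac12$-Lipschitz and moves the origin by at most $\beta/\gamma$. It maps the disc into itself and has a unique fixed point.

On the same disc, $|F(\lambda,t)-F(\lambda',t)|\ge\frac\gamma2|\lambda-\lambda'|$. Comparing (7) at two times shows that $\lambda$ is Lipschitz with constant $\frac2\gamma(\beta+4\beta/\gamma)$. Finally, $|\dot\theta_k-\dot\vartheta_k|\le|\dot\lambda|+|\lambda|$. ∎

**Lemma 6.** *Consider finitely many blocks of $m$ planar vectors, with the lengths in each block summing to at most $M$. Each block can be assigned bijectively to $m$ roles so that the role sums $P_j$ and their mean $\bar P$ satisfy*
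$$\sum_j|P_j-\bar P|\le4mM.$$

*Proof.* Give each block a probability vector on its $m$ cyclic assignments. Impose the $2m$ real linear equations saying that every expected role sum equals $\bar P$. Uniform probabilities satisfy them.

If there are $B$ blocks, a vertex of this polytope has at most $B+2m$ nonzero coordinates. Hence at most $2m$ blocks use more than one assignment. Choose any assignment for each of those. Each choice changes $(P_j)$ by at most $2M$ in the sum of the moduli. ∎

### B. Vehicle-target spacing control

**Theorem 3.** *For $W_0<1$, $g>0$ and $v_+\ge1$ there is a constant $C_0$ with the following property. Let a team have mean speed one, $v_k\le v_+$ and $\Omega_k\ge1$. Suppose $W\le W_0$ and that $\mathcal T(W,a)$ has an $(m,g,\delta,\eta)$-template with*
$$W|1-1/v_k|\le\delta\ \text{ for all }k,\qquad C_0(\delta+m^2/n)\le\eta .$$
*Then the team tracks $\mathcal T(W,a)$ exactly.*

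*Proof.* Put
$$\mu=\delta+\frac{m^2}n,\qquad\kappa=1-W_0,\qquad K=\Big\lceil\frac{16m+8\delta n/m}\kappa\Big\rceil .$$
Constants in $O(\cdot)$ depend only on $W_0,g,v_+$. Taking $C_0$ large makes $\mu$ and $\mu/\eta$ as small as needed.

Sort the aircraft by speed and divide them into $L=\lfloor n/m\rfloor$ consecutive blocks of size $m$, leaving fewer than $m$ spares. Since $mK=O(n\mu)$, we have $K<L$.

*Step 1: nominal headings.* Each aircraft carries a nominal heading $\vartheta_k$. A block is *on duty* if its nominal headings are the $m$ template headings in some order. A recalled aircraft or a spare has a constant nominal heading.

To change its prescription, a nominal heading turns counterclockwise at rate $1-\eta/2$ until it meets the new prescribed heading. By (T1), this takes at most $t_0=4\pi/\eta$.

Initially $\theta_k=\vartheta_k$, and all blocks go on duty during $[0,t_0]$. The schedule in Step 3 will afterwards leave at most $m(2K+2)=O(n\mu)$ aircraft off duty at any time.

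Let $V_j$ be the total speed of the on-duty aircraft in role $j$. The blocks are consecutive in speed, so $|V_j-V_{j'}|\le v_+$. It follows that $\sum_j|V_j/n-1/m|=O(\mu)$. By (T2) and (T3), the Lipschitz residual $\epsilon=w-\frac1n\sum_kv_ke^{i\vartheta_k}$ satisfies
$$|\epsilon|,|\dot\epsilon|=O(\mu),\qquad G\ge(g-O(\mu))I\ge\tfrac g2I . \tag{8}$$

*Step 2: acquiring the target.* For $t\ge t_0$, fly the headings (7) with
$$\rho(t)=\min\{1,t-t_0\}\,\epsilon(t)+f(t).$$
The pulse $f$ vanishes until $t_1=t_0+1$. At that time it is chosen to be Lipschitz and compactly supported, with $|f|,|\dot f|\le\mu$ and $\int f=r_T(t_1)-\hat r(t_1)$.

By (8), Lemma 5 applies with $\beta=O(\mu)$. The headings are continuous at $t_0$, where $\lambda=0$, and
$$|\lambda|=O(\mu),\qquad|u_k|\le1-\eta/2+O(\mu)\le1 .$$
For $t\ge t_1$ we have $\dot{\hat r}=w+f$. Hence $\hat r=r_T$ from the end of the pulse onward.

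*Step 3: the schedule.* Divide the remaining time into epochs of length $T_0+T$, where $T_0=nt_0$ and $T=16nT_0/\kappa$. At the start of an epoch, record the offsets $p_k=r_k-r_T$, which sum to zero. Then proceed as follows.

1. Recall the spares and the $K$ blocks with the largest sums of $|p_k|$. Prescribe to each recalled aircraft the direction of $-p_k$, or any direction if $p_k=0$.
2. Assign roles within the other blocks by applying Lemma 6 to their offsets.
3. Move one block at a time to its new prescription, treating the spares as one further block. This is complete within time $T_0$. Keep the prescriptions for the rest of the epoch.

The off-duty aircraft belong to the previously recalled blocks, the newly recalled blocks, the moving block or the spares. This confirms the count used in Step 1. All the rules are causal.

*Step 4: the effect on the spread.* Let $S$ be the sum of $|p_k|$ over the recalled aircraft. Every other block has length sum at most $S/K$, so
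$$\sum_k|p_k|\le S+\frac{LS}K\le\frac{2nS}{mK}. \tag{9}$$
Keeping the $p_k$ fixed during the epoch, define
$$Q(t)=\sum_k\frac{\langle p_k,\dot r_k-w\rangle}{v_k}=\sum_k\langle p_k,e^{i\theta_k}\rangle+\sum_k\langle p_k,(1-1/v_k)w\rangle .$$
The last sum is at most $2\delta nS/(mK)$. Throughout the epoch, $Q\le4nS$.

During the final $T$ time units, the recalled aircraft contribute at most $-(1-|\lambda|)S$ to the first sum. By (7), all aircraft in role $j$ share one actual unit velocity $Z_j$. The mean $\bar Z$ of these vectors satisfies $|\bar Z|\le W_0+\delta+|\lambda|$. Also $|m\bar P|\le S$, because the offsets sum to zero. The on-duty aircraft therefore contribute
$$\sum_j\langle P_j,Z_j\rangle=\langle m\bar P,\bar Z\rangle+\sum_j\langle P_j-\bar P,Z_j\rangle\le(W_0+\delta+|\lambda|)S+\frac{4mS}K .$$
Adding the contributions gives
$$Q\le-S\Big(\kappa-\delta-2|\lambda|-\frac{4m+2\delta n/m}K\Big)\le-\frac{\kappa S}2 .$$
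Over the whole epoch, $\int Q\,dt\le4nST_0-\kappa ST/2=-\kappa ST/4$.

*Step 5: bounded spacing.* Let $\mathcal V=\sum_k|p_k|^2/v_k$, and let $\mathcal V^+$ be its value at the next epoch. Expanding the squares gives
$$\mathcal V^+\le\mathcal V-\frac{\kappa T}2S+B,\qquad B=(T_0+T)^2\sum_k\frac{(v_k+1)^2}{v_k}.$$
By (9), $S$ is at least a fixed positive multiple of $\sqrt{\mathcal V}$. Above a fixed threshold, $\mathcal V$ thus falls by at least $B$ per epoch, and it never rises by more than $B$. It eventually stays below a level independent of the initial state and the target. Displacements within an epoch are uniformly bounded, which completes the proof. ∎

**Remark 1.** After acquisition, the inputs satisfy $\frac1n\sum_kiv_ke^{i\theta_k}u_k=\dot w$. Their difference from a feedforward input of [1] is therefore a spacing input in the kernel considered there.

### C. Attainable target accelerations

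**Theorem 4.** *Fix compact intervals in $(0,\infty)$ for the speeds and the turning limits. There is a constant $C$, depending only on these intervals, such that every team with parameters in them tracks $\mathcal T(W,a)$ exactly whenever*
$$0<a\le\frac{\bar a}{\sqrt3}-C\big(W+n^{-1/2}\big).$$
*If the turning limits are equal, $n^{-1/2}$ may be replaced by $n^{-1}$.*

*Proof.* First suppose the turning limits are equal. Rescale so that they and the mean speed are one. For large $C$, the hypothesis forces $W\le1/8$. Use Lemma 3, enlarging $\delta$ to a multiple of $W$ that also bounds $W|1-1/v_k|$. Theorem 3 then applies provided that
$$1-(\sqrt3+W)a\ge C_0(\delta+9/n).$$
This follows from $0<a\le1/\sqrt3-C(W+1/n)$ for a suitable $C$.

In general, sort the aircraft by turning limit. Split them into $\lfloor\sqrt n\rfloor$ consecutive groups whose sizes $n_b$ differ by at most one. Let $\alpha_b$ be the mean speed of group $b$ times its smallest turning limit. The spreads of turning limits within the groups have a bounded sum, so
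$$\alpha:=\sum_b\frac{n_b}n\alpha_b\ge\bar a-O(n^{-1/2}).$$

Solve $\dot q=w-q$ with $q(0)=0$, so that $|q|\le W$ and $|\dot q|\le2W$. Give group $b$ the causal reference
$$r^b=r_T+(\alpha_b/\alpha-1)\,q .$$
Its speed is $O(W)$, and its acceleration is $(\alpha_b/\alpha)\dot w+O(W)$. The ratios $\alpha_b/\alpha$ are bounded above and away from zero. By the first case, all groups track their references exactly if $0<a\le\alpha/\sqrt3-C'(W+n^{-1/2})$ for a suitable $C'$.

Finally, $\sum_b(n_b/n)r^b=r_T$, and each $r^b-r_T$ is uniformly bounded. ∎

Theorems 1 and 4 show that $1/\sqrt3$ is the best constant. For identical aircraft, Theorems 2 and 4 give, with an absolute constant $C$,
$$\frac1{\sqrt3}-\frac Cn\ \le\ \lim_{W\downarrow0}\frac{a^*(W)}{v\Omega}\ \le\ \frac1{\sqrt3}-\frac1{250\,n}.$$

**Theorem 5.** *For identical aircraft and $0<W<v$, let*
$$E(W)=\Omega\min\Big\{\frac v{\sqrt3},\sqrt{v^2-W^2}\Big\},\qquad a_\infty(W)=\liminf_{n\to\infty}a^*(W).$$
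*Then $a^*(W)\le E(W)$ for every $n$, and $a_\infty(W)\ge E(W)/4$. Moreover, $a_\infty(W)/E(W)\to1$ as $W\to0$ and as $W\to v$.*

*Proof.* Take $v=\Omega=1$. The upper bound follows from Theorem 1 and Proposition 1, and the limit as $W\to0$ from Theorem 4.

Given $a<1/H$, apply Lemma 4 with $C_0\delta\le(1-aH)/2$. This is possible because $C_0$ does not depend on $m$. Theorem 3 then applies for all large $n$, so $a_\infty\ge1/H$. With $x=cW/U$,
$$UH=2c\,\frac{\operatorname{arsinh}x}x+\frac c{\sqrt{c^2-1}} . \tag{10}$$

If $W\ge\sqrt{2/3}$, then $E=U$. Choosing $c=5/4$ gives $x>1.75$, hence $\operatorname{arsinh}(x)/x<0.8$ and $UH<2+5/3<4$. For smaller $W$, the lower bound follows because $a_\infty$ is nonincreasing and $E$ is constant.

Letting $W\to1$ and then $c\to\infty$ in (10) gives the remaining limit. ∎

## VI. Performance limitations of small teams

In a very small team, the target can steadily enlarge a part of the spread that the aircraft cannot steer back.

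**Theorem 6.**

*(i) If $n\le3$, or if $n=4$ and the speeds are equal, then $a^*(W)=0$ for every $W>0$.*

*(ii) Any $n\ge5$ identical aircraft track $\mathcal T(W,a)$ exactly for all sufficiently small $W,a>0$.*

*Proof.* Let $\xi(\theta)=\frac1n\sum_kv_ke^{i\theta_k}$ and $\mathcal Z=\xi^{-1}(0)$. Call $\theta$ *regular* if its headings are not all equal modulo $\pi$. At such points $D\xi$ has rank two.

*(i)* We claim that at every regular $\theta^0\in\mathcal Z$ there are coefficients $\gamma_k\in\mathbb C$, locally constant in $\theta^0$, for which $\Gamma(\theta)=\sum_k\gamma_kv_ke^{i\theta_k}$ satisfies
$$\sum_k\gamma_k=0,\qquad\Gamma(\theta^0)=0,\qquad\ker D\Gamma(\theta^0)=\ker D\xi(\theta^0). \tag{11}$$
For $n\le2$ there are no such points. Otherwise write $z_k=v_ke^{i\theta_k^0}$.

For $n=3$, take $\gamma_k=(z_{k+1}-z_{k+2})/z_1$, with cyclic indices. These are locally constant because a triangle with given sides is rigid. The first two conditions in (11) are immediate, and both kernels contain $(1,1,1)$. The numbers
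$$\gamma_kz_k=z_2z_3\,(1/z_{k+2}-1/z_{k+1})$$
span the plane unless the points $1/z_k$ are collinear. That would place $0,z_1,z_2,z_3$ on a line or a circle. This is impossible, since $0$ is the centroid of the nondegenerate triangle with vertices $z_k$. Thus $D\Gamma$ has rank two, and the kernels agree.

For four equal speeds, the velocities form two opposite pairs, say $z_3=-z_1$ and $z_4=-z_2$. At a regular point the pairing is locally constant, and $z_1,z_2$ are independent over $\mathbb R$. Take $\gamma=(1,-1,1,-1)$. Both kernels consist of the vectors $x$ with $x_1=x_3$ and $x_2=x_4$. This proves the claim.

By (11), $D\Gamma=R\,D\xi$ at $\theta^0$ for an invertible real-linear map $R$ that depends continuously on $\theta^0$.

Fix $W,a>0$, a causal controller and an initial state. The set
$$\mathcal N=\Big\{\theta:\ \min_{|y|=1}\frac1n\sum_kv_k\Omega_k|\langle ie^{i\theta_k},y\rangle|\ge\frac a4\Big\}$$
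is compact and consists of regular points. We build a target on successive intervals of a small length $h\le W/a$. On each interval it starts at rest and accelerates by $ay$ and then by $-ay$ for equal times, moving by $ah^2y/4$. The unit vector $y$ is chosen at the start $lh$ of the interval:

- If $\theta(lh)\notin\mathcal N$, take a minimizer in the definition of $\mathcal N$.
- Otherwise, take a point $\theta^0\in\mathcal Z\cap\mathcal N$ nearest to $\theta(lh)$, and choose $y$ so that $Ry$ is real and positive. If that set is empty, choose any $y$.

Causality makes this induction well defined.

Suppose (O1) holds, so that $\xi(\theta(t))-w(t)\to0$. Whenever the first rule is used, the centroid acceleration along $y$ stays below $a/2$, provided $h$ is small. The velocity error then changes by at least $ah/4$ over the first half of the interval. Hence the first rule is used only finitely often.

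Since $\xi(\theta(lh))\to0$, compactness shows that $\mathcal Z\cap\mathcal N$ is nonempty and that $\theta(lh)$ approaches it. On each late interval, $\theta(t)-\theta^0=O(h)$. Consecutive points $\theta^0$ are then $O(h)$ apart, so for small $h$ they have the same coefficients $\gamma_k$.

Taylor's formula gives $\Gamma(\theta)=R\,\xi(\theta)+O(h^2)$. The increment of $\sum_k\gamma_k(r_k-r_T)=\sum_k\gamma_kr_k$ over the $l$-th interval is therefore
$$\tfrac14ah^2Ry+O(h^3)+o(1)\qquad(l\to\infty).$$
The implied constant and a positive lower bound on $Ry$ are independent of $h$ and $l$. For small $h$, the real part of the sum tends to infinity, and (O2) fails.

*(ii)* Take $v=\Omega=1$. Near $\theta_k=2\pi k/n$, the set $\mathcal Z$ is a manifold of dimension $n-2$, and the numbers $e^{-2i\theta_k}$ take at least three distinct values. Let $Y$ consist of all common rotations of a small closed coordinate ball there. It is compact and regular, and any two of its points are joined within $Y$ by a path of uniformly bounded length.

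No nonconstant $\gamma\in\mathbb C^n$ satisfies $\sum_k\gamma_ke^{i\theta_k}=0$ throughout $Y$. Indeed, differentiation along $\mathcal Z$ would put $(\gamma_ke^{i\theta_k})_k$ in the complex span of $(e^{i\theta_k})_k$ and $(e^{-i\theta_k})_k$. Thus
$$\gamma_k=\alpha(\theta)+\beta(\theta)e^{-2i\theta_k},\qquad\beta(\theta)\ne0.$$
Then $\alpha$ is the center of the unique circle through the $\gamma_k$, so it is independent of $\theta$. It follows that every $e^{-2i(\theta_k-\theta_1)}$ is constant on the ball, contradicting $n-2>1$.

Apply this to $\gamma=\bar p$, where $p\ne0$ and $\sum_kp_k=0$. Rotation invariance and compactness give $c>0$ such that every such $p$ has some $\vartheta(p)\in Y$ with
$$\sum_k\langle p_k,e^{i\vartheta_k(p)}\rangle\le-c\sum_k|p_k| .$$

First steer the headings into $Y$. Thereafter keep the nominal headings in $Y$, with rates at most $\frac12$. The residual is then $\epsilon=w$, and $G$ is uniformly positive definite. For small $W,a$ and a sufficiently gentle pulse, Step 2 of Theorem 3 gives $\hat r=r_T$ after a finite time, with $|u_k|\le1$ and $|\lambda|\le c/2$.

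In each later epoch, move the nominal headings to $\vartheta(p)$ within a fixed time $T_0$, taking any point of $Y$ if $p=0$. Hold them for time $4T_0/c$. We have $Q\le\sum_k|p_k|$ while moving and $Q\le-\frac c2\sum_k|p_k|$ while holding. Hence $\int Q\,dt\le-T_0\sum_k|p_k|$, and the argument of Step 5 applies. ∎

**Remark 2.** Part (i) covers the team size flown in [1]. Under finite turning limits, no causal spacing law gives three aircraft both asymptotically exact centroid tracking and bounded spacing against every target in $\mathcal T(W,a)$, for any $W,a>0$. This is consistent with the approximate tracking observed in those flights.

## VII. Conclusion

To make its centroid converge to every target under a given acceleration bound, a team of constant-speed aircraft needs a mean lateral acceleration of at least $\sqrt3$ times that bound. For speeds and turning limits in fixed ranges, any larger ratio suffices once the team is large enough and the target slow enough. In that regime, causality and bounded spacing cost nothing asymptotically.

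The impossibility results concern vanishing error, and the error they force may be small. We have not optimized the required team size or the spacing radius, and the construction makes both large. The exact large-team limit at intermediate target speeds remains open, as does the best acceleration bound for a prescribed spacing radius.
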